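\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[A Short Proof of the SAA Rate for Drift Optimization]{A Short Proof of the Sample Average Approximation Rate\\for Drift Optimization Using Nonnegative Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou, Honnappa and Pasupathy state that mirror descent, run on a discretized Sample Average Approximation (SAA) of a drift optimization problem, has expected optimality gap $O(k^{-1/2}+N^{-1/2}+h^\beta+g(n))$. We give a short, self-contained proof of this rate. Adding a multiple of the random Lipschitz constant to each increment of the cost makes the increment nonnegative and leaves the expected sampling error unchanged. The inequality $e^{-x}\le 1-x+x^2/2$ then does the work usually done by symmetrization, truncation or self-normalization. The same computation gives their equiconvergence theorem. The rate theorem is false exactly as printed: it needs a covering condition, which that paper assumes elsewhere but omits from the statement, and three of its constants must change. We prove the corrected theorem under a weaker covering condition, and show by example that each correction is forced.
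\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $C$ be the space of continuous paths $[0,T]\to\mathbb R^d$ with the supremum norm $\|\cdot\|$. The drift optimization problem of \citet{ZHP} is
\begin{equation}\label{opt}\tag{OPT}
\text{minimize}\quad J(F):=\E\big[\tilde J\circ\Gamma(Z+F)\big]\quad\text{over } F\in\cF.
\end{equation}
Here $\cF\subset C$ is compact and convex, $Z$ is a random path with law $\pi^x$, $\Gamma:C\to C$ is a Lipschitz regulator, and $\tilde J:C\to\mathbb R$ is a cost. To compute a solution, one draws i.i.d.\ paths $Z_{h,1},\dots,Z_{h,N}$ from a discretized law $\pi^x_h$, chooses a finite-dimensional set $\cF_n\subset\cF$, and runs $k$ steps of mirror descent on
\begin{equation}\label{saa}\tag{MC-$n$-OPT}
\text{minimize}\quad J_{N,h}(F):=\frac1N\sum_{i=1}^N\tilde J\circ\Gamma(Z_{h,i}+F)\quad\text{over } F\in\cF_n.
\end{equation}
Let $F^*_{N,n,k}$ be the output and let $F^*$ solve \eqref{opt}. The main result of \citet[Theorem~3]{ZHP} is the bound
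\begin{equation}\label{eq:rate}
0\le\E\big[J(F^*_{N,n,k})-J(F^*)\big]\le\frac{c_1}{\sqrt k}+\frac{c_2}{\sqrt N}+c_3h^\beta+c_4\,g(n),
\end{equation}
in which $\beta$ is the weak order of the discretization and $g(n)$ is the accuracy with which $\cF_n$ approximates $\cF$.

The difficulty lies in the term $c_2/\sqrt N$. The original proof takes a variance bound that holds for each fixed $F$ and applies it at points computed from the sample, including $F^*_{N,n,k}$. That step is not valid, and Example~\ref{ex:tents} below shows that its conclusion can fail. We replace it with an elementary estimate that is uniform in $F$.

\subsection{Examples}
The first example is typical of the problems we cover. The second marks the limits of \eqref{eq:rate}.

\begin{example}
Let $Z$ be a scalar Brownian motion, let $\Gamma(y)(t)=y(t)+\sup_{s\le t}(-y(s))_+$, and let $\tilde J(y)=\int_0^T\varphi(y(t))\,dt$ with $\varphi$ convex, nondecreasing and Lipschitz. Then $\tilde J\circ\Gamma$ is convex and Lipschitz. If $\cF$ is a closed convex set of $1$-Lipschitz drifts vanishing at $0$, its $\epsilon$-entropy is $O(1/\epsilon)$ \citep{KT}. Our covering condition allows this exponent, whereas that of \citet{ZHP} requires a smaller one.
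\end{example}

\begin{example}\label{ex:tents}
Let $d=1$ and let $e_1,e_2,\dots$ be tent functions of height one, with disjoint supports in $(0,T]$ and peaks at $t_1,t_2,\dots$. Given $1\ge a_1\ge a_2\ge\cdots\to0$ and a random index $\iota$ with $\mathbb P(\iota=j)=p_j$, set
\[
\cF=\Big\{\sum_jx_je_j:0\le x_j\le a_j\Big\},\qquad \Gamma(y)=y,\qquad\tilde J(y)=\|y\|,\qquad Z=-3e_\iota .
\]
The cost of $F$ is $3-x_\iota$, so it is optimal to take $x_j=a_j$ for every $j$. However, the sample gives no reason to raise a coordinate whose index has not been drawn. Section~\ref{sec:sharp} computes the resulting loss.
\end{example}

\subsection{Contributions}
\begin{enumerate}[leftmargin=*]
\item (Rate of Convergence) Theorem~\ref{thm:rate} proves \eqref{eq:rate} for all $k,N,n,h$, with explicit constants, for the algorithm and step size of \citet{ZHP}. The Lipschitz constant of the cost need only be square integrable. Under the hypotheses listed in their Theorem~3 we obtain $c_2=O(\sqrt n)$. Under their standing covering assumption, $c_2$ is bounded uniformly in $n$, and their condition $\alpha>1$ on the covering exponent can be relaxed to $\alpha>1/2$. The proof uses only Lemma~\ref{lem:max}, Proposition~\ref{prop:sup} and Lemma~\ref{lem:md}, each of which is proved here in a few lines.

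\item (Equiconvergence) A union bound in the same computation gives Theorem~\ref{thm:equi}, an explicit form of \citet[Theorem~2]{ZHP}.

\item (Sharpness) We do not prove \eqref{eq:rate} with the printed constants, because it is false with them. Proposition~\ref{prop:sharp} shows that $c_1$, $c_2$ and $c_3$ must each be changed. It also shows that the order $\sqrt n$, the threshold $1/2$ and our value of $c_3$ cannot be improved.
\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:prior} compares the argument with earlier ones, and Section~\ref{sec:def} fixes notation. Section~\ref{sec:equi} contains the uniform estimate, Section~\ref{sec:rate} the main theorem, and Section~\ref{sec:sharp} the counterexamples. Section~\ref{sec:conc} concludes.

\section{Positioning and Prior Art}\label{sec:prior}

Up to its numerical constant, our uniform estimate (Proposition~\ref{prop:sup}) is a known maximal inequality. What we offer is a more direct proof. Like the proofs below, ours compares successive nets, which is the chaining idea of Kolmogorov and \citet{Dudley}. The obstacle is that a square-integrable Lipschitz constant does not give the increments exponential tails. We know of three established ways around it.

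\subsection{Symmetrization.}
The shortest earlier route known to us introduces an independent copy of the sample and random signs, and conditions on the sample. It then proves that the signed process is sub-Gaussian in a random metric, chains in that metric, and finally averages over the metric \citep[Lemma~2.3.1, Corollary~2.2.8, Theorem~2.14.1]{vdVW}. \citet{ZHP} follow a Gaussian version of this route for their Theorem~2, and add the concentration inequality of \citet{Kont}.

\subsection{Truncation.}
A class that is Lipschitz in its parameter has small bracketing numbers. One may therefore use the bracketing maximal inequality \citep[Theorems~2.7.11 and~2.14.2]{vdVW}, whose proof combines Bernstein's inequality with a separate truncation at every scale.

\subsection{Self-normalization.}
\citet{OT1} treat SAA with a square-integrable H\"older modulus by combining chaining with Panchenko's self-normalized inequality. They obtain exponential bounds with data-dependent constants. For entropy-based SAA rates in optimal control, see \citet{MM} and \citet{AMS}.

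\medskip
\noindent\emph{Remark 1.}
Our proof uses none of these three devices. It stays on the original sample and in the original norm. The optimality gap involves only a lower deviation of the sample average, and averages of nonnegative variables have sub-Gaussian lower tails under a second moment. This last fact is well known; see \citet{Maurer} and, in the SAA literature, \citet{OT2}. Nonnegativity also underlies the one-sided bounds of \citet{EEP} and the analysis of \citet{CLY}, who subtract a tangent from a convex loss. Our step is to shift all increments at a given scale by one common function, so that the shift leaves the maximum and has zero expected deviation. We are not aware of an earlier proof along these lines, although the device is simple enough that it may be folklore.

\medskip
\noindent\emph{Remark 2.}
It is known that convexity alone does not give SAA a dimension-free rate \citep{SSSS,Feldman}, even when the SAA problem is solved by gradient descent \citep{AKL}. Example~\ref{ex:tents} adapts the unobserved-coordinate idea of \citet{SSSS} to \eqref{opt}.

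\section{Key Definitions and Notation}\label{sec:def}

Write $f_F(z):=\tilde J\circ\Gamma(z+F)$ and $D:=\diam(\cF)$.

\begin{definition}[Sampling Error]
Let $Z_1,\dots,Z_N$ be i.i.d.\ with law $P$ on $C$. For a $P$-integrable function $u$, put
\[
Pu:=\int u\,dP,\qquad P_Nu:=\frac1N\sum_{i=1}^Nu(Z_i),\qquad\nu u:=Pu-P_Nu .
\]
Thus $\nu$ is linear and $\E[\nu u]=0$.
\end{definition}

\begin{definition}[Entropy]
An $\epsilon$-net of a nonempty compact set $\cG\subset C$ is a subset of $\cG$ that comes within distance $\epsilon$ of every point of $\cG$. Let $H_\cG(\epsilon)$ be the logarithm of the least size of an $\epsilon$-net, and put
\[
I(\cG):=\int_0^{\diam(\cG)/2}\sqrt{H_\cG(\epsilon)}\,d\epsilon .
\]
\end{definition}

\subsection{Key Assumptions}

\begin{assumption}\label{ass:lip}
There are a constant $L_\Gamma$ and a measurable function $K_z>0$ such that
\[
|f_F(z)-f_G(z)|\le L_\Gamma K_z\|F-G\|\qquad(F,G\in\cF,\ z\in C).
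\]
Under $\pi^x$ and each $\pi^x_h$, the function $K$ is square integrable and every $f_F$ is integrable.
\end{assumption}

\begin{assumption}\label{ass:convex}
For each $z$, the map $F\mapsto f_F(z)$ is convex.
\end{assumption}

\begin{assumption}\label{ass:cover}
There are $A<\infty$ and $\alpha>1/2$ such that $H_\cF(\epsilon)\le A\epsilon^{-1/\alpha}$ for all $\epsilon>0$.
\end{assumption}

Assumption~\ref{ass:lip} is the form in which \citet{ZHP} use their Assumptions~3 and~6, and Assumption~\ref{ass:convex} is their Assumption~12. Their Assumption~9, as used in their entropy integral, is the case $A=1$, $\alpha>1$ of Assumption~\ref{ass:cover}. The random suprema below are suprema of continuous functions over compact sets, so they are measurable.

\section{Equiconvergence of Functional SAA}\label{sec:equi}

We first state the result for sampling directly from $\pi^x$. The two supporting results that follow it are all that Section~\ref{sec:rate} needs.

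\begin{theorem}\label{thm:equi}
Let Assumption~\ref{ass:cover} hold, so that $I(\cF)<\infty$, and let $\tilde J\circ\Gamma$ be $L$-Lipschitz on $C$ for a constant $L$. Suppose that independent $Z,Z'\sim\pi^x$ satisfy $\E\cosh(\lambda\|Z-Z'\|)\le e^{\lambda^2\Delta^2/2}$ for all real $\lambda$. Let $Z_1,\dots,Z_N$ be i.i.d.\ from $\pi^x$ and let $0<\delta<1$. With probability at least $1-\delta$, every $F\in\cF$ satisfies
\[
J(F)\le\frac1N\sum_{i=1}^Nf_F(Z_i)+\frac L{\sqrt N}\Big(12\,I(\cF)+(\Delta+8D)\sqrt{2\log(3/\delta)}\Big).
\]
\end{theorem}

In the notation of \citet{ZHP}, $L=\kappa L_\Gamma$ and $\Delta$ is the sub-Gaussian diameter. Its finiteness enters their Theorem~2 through their Proposition~3.

The first lemma combines the lower-tail estimate in \citet{Maurer} with the usual bound for a finite maximum.

\begin{lemma}\label{lem:max}
Let $u_1,\dots,u_m$ be nonnegative functions with $Pu_a^2\le Ns^2$ for every $a$, and let $M:=\max_a\nu u_a$. Then
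\[
\E M\le s\sqrt{2\log m},\qquad\mathbb P\big(M>s\sqrt{2\log m}+s\sqrt{2t}\big)\le e^{-t}\quad(t>0).
\]
\end{lemma}

\begin{proof}
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $Pe^{-\theta u_a}\le\exp(-\theta Pu_a+\theta^2Ns^2/2)$ for $\theta>0$. Take $\theta=\lambda/N$. By independence,
\[
e^{\lambda\E M}\le\E e^{\lambda M}\le\sum_{a=1}^m\E e^{\lambda\nu u_a}\le m\,e^{\lambda^2s^2/2}\qquad(\lambda>0).
\]
Optimizing over $\lambda$ gives the first claim. Markov's inequality and the same optimization give the second.
\end{proof}

\begin{proposition}\label{prop:sup}
Let $\cG\subset\cF$ be nonempty and compact. Suppose that each $f_F$ is $P$-integrable and that $|f_F-f_G|\le L\|F-G\|$ for $F,G\in\cG$, where $L\ge0$ is a function with $PL^2<\infty$. Then
\[
\E\sup_{F\in\cG}\nu f_F\le12\,I(\cG)\sqrt{PL^2/N}.
\]
\end{proposition}

\begin{proof}
We may assume that $\diam(\cG)>0$. Let $\epsilon_j=2^{-j}\diam(\cG)$ and let $\cG_j$ be a smallest $\epsilon_j$-net, so that $\cG_0=\{G_0\}$ is a single point. For $j\ge1$ and $G\in\cG_j$, choose $G'\in\cG_{j-1}$ within distance $\epsilon_{j-1}$ of $G$. The shifted increment satisfies
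\[
0\le f_G-f_{G'}+\epsilon_{j-1}L\le2\epsilon_{j-1}L .
\]
Hence Lemma~\ref{lem:max} applies to $M_j:=\max_{G\in\cG_j}\nu(f_G-f_{G'}+\epsilon_{j-1}L)$, with $s_j:=4\epsilon_j\sqrt{PL^2/N}$. The shift does not depend on $G$, so
\[
\max_{G\in\cG_j}\nu f_G\le\max_{G\in\cG_{j-1}}\nu f_G+M_j-\epsilon_{j-1}\,\nu L .
\]
Sum over $j$ and use the continuity of $F\mapsto\nu f_F$ to obtain
\begin{equation}\label{eq:path}
\sup_{F\in\cG}\nu f_F\le\nu f_{G_0}-2\diam(\cG)\,\nu L+\sum_{j\ge1}M_j .
\end{equation}
The series converges absolutely and in mean, because $|M_j|\le2\epsilon_{j-1}(PL+P_NL)$. The first two terms on the right have mean zero. Since $H_\cG$ is nonincreasing and $\epsilon_j=2(\epsilon_j-\epsilon_{j+1})$,
\begin{equation}\label{eq:sum}
\sum_{j\ge1}\E M_j\le\sum_{j\ge1}s_j\sqrt{2H_\cG(\epsilon_j)}\le8\sqrt2\,I(\cG)\sqrt{PL^2/N}.
\end{equation}
Finally, $8\sqrt2<12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equi}]
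Use \eqref{eq:path} with $P=\pi^x$ and $\cG=\cF$; if $D=0$ the series is absent. Now $L$ is constant, so $\nu L=0$. Put $t=\log(3/\delta)$. By Lemma~\ref{lem:max}, outside an event of probability at most $\sum_{j\ge1}e^{-jt}\le\delta/2$ we have $M_j\le s_j\sqrt{2H_\cF(\epsilon_j)}+s_j\sqrt{2jt}$ for all $j$. In that case \eqref{eq:sum} and $\sum_{j\ge1}2^{-j}\sqrt j\le2$ give
\[
\sum_{j\ge1}M_j\le\frac L{\sqrt N}\big(12\,I(\cF)+8D\sqrt{2t}\big).
\]
For $f=f_{G_0}$, Jensen's inequality and the symmetry of $f(Z')-f(Z)$ give
\[
\E e^{\theta(Pf-f(Z))}\le\E\cosh\big(\theta(f(Z')-f(Z))\big)\le e^{\theta^2L^2\Delta^2/2}.
\]
By independence and Markov's inequality, $\nu f\le L\Delta\sqrt{2t/N}$ outside an event of probability at most $\delta/3$. Adding the two bounds proves the theorem.
\end{proof}

\section{Rate of Convergence of Finite SAA}\label{sec:rate}

\subsection{Feasible Space and Path Approximations}

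\begin{assumption}\label{ass:space}
The set $\cF_n\subset\cF$ is nonempty, closed, convex and of dimension at most $n$. Every $F\in\cF$ lies within distance $g(n)$ of $\cF_n$, where $g(n)\to0$.
\end{assumption}

\begin{assumption}\label{ass:weak}
For $Z_h\sim\pi^x_h$ and every $F\in\cF$, we have $|\E f_F(Z_h)-J(F)|\le\ell_1h^\beta$.
\end{assumption}

These are Assumptions~10 and~11 of \citet{ZHP}, with the implied constant of the former absorbed into $g$. They call $\cF_n$ a subspace. As $\cF$ is compact, we read this as a convex subset, such as the intersection of $\cF$ with a subspace.

\subsection{Mirror Descent}
The setup is the standard one of \citet[Chapter~4]{Bubeck}. The mirror map $\psi$ is differentiable on an open convex subset $\mathcal D$ of the affine hull of $\cF_n$, where $\cF_n\subset\overline{\mathcal D}$ and $W:=\cF_n\cap\mathcal D\ne\emptyset$. In particular, $W$ is dense in $\cF_n$. The map $\psi$ is $\rho$-strongly convex on $W$:
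\[
B_\psi(w,w'):=\psi(w)-\psi(w')-\langle\nabla\psi(w'),w-w'\rangle\ge\frac\rho2\|w-w'\|^2 .
\]
Put $\bar K:=N^{-1}\sum_iK_{Z_{h,i}}$. As in \citet[Theorem~3]{ZHP}, the algorithm uses measurably chosen subgradients $S(F)\in\partial J_{N,h}(F)$ with $\sup_{F\in\cF}\|S(F)\|_*\le\bar K$. The iterates and the output are
\begin{equation}\label{eq:md}
F_0=\argmin_W\psi,\qquad F_{j+1}=\argmin_{w\in W}\big\{\eta\langle S(F_j),w\rangle+B_\psi(w,F_j)\big\},\qquad F^*_{N,n,k}=\frac1k\sum_{j=1}^kF_j,
\end{equation}
where, as usual, $\psi$ is such that the minima are attained. The step size is
\[
\eta=\eta_0\frac R{\bar K}\sqrt{\frac{2\rho}k},\qquad 0<\eta_0<1,\qquad R^2:=\sup_W\psi-\psi(F_0)<\infty .
\]
We assume $R>0$, since otherwise $\cF_n$ is a point and there is no optimization error. The update in \eqref{eq:md} is a dual gradient step followed by a Bregman projection. \citet{ZHP} print that projection with ``$\sup$'' in place of ``$\argmin$'' and leave $F_0$ implicit; on both points we follow \citet{Bubeck}, whom they cite.

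The next lemma is the classical bound of \citet{NY}, with the proof of \citet{BT}. We include it because the average in \eqref{eq:md} omits $F_0$.

\begin{lemma}\label{lem:md}
Under Assumptions~\ref{ass:lip} and~\ref{ass:convex}, with $b:=(\eta_0^{-1}+2\eta_0)R/\sqrt{2\rho}$,
\[
J_{N,h}(F^*_{N,n,k})\le\min_{\cF_n}J_{N,h}+\frac{b\bar K}{\sqrt k}.
\]
\end{lemma}

\begin{proof}
Let $w\in W$ and $r_j=\|F_{j+1}-F_j\|$. The first-order condition for $F_{j+1}$ reads
\[
\eta\langle S(F_j),F_{j+1}-w\rangle\le B_\psi(w,F_j)-B_\psi(w,F_{j+1})-B_\psi(F_{j+1},F_j).
\]
The subgradient inequality and $\eta\bar Kr_j-\rho r_j^2/2\le\eta^2\bar K^2/(2\rho)$ then give
\[
\eta\big(J_{N,h}(F_j)-J_{N,h}(w)\big)\le B_\psi(w,F_j)-B_\psi(w,F_{j+1})+\frac{\eta^2\bar K^2}{2\rho}.
\]
Sum over $j=0,\dots,k$; the iterate $F_{k+1}$ appears only in the analysis. The first-order condition for $F_0$ gives $B_\psi(w,F_0)\le R^2$. Since $W$ is dense in $\cF_n$,
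\[
\sum_{j=0}^k\Big(J_{N,h}(F_j)-\min_{\cF_n}J_{N,h}\Big)\le\frac{R^2}\eta+\frac{(k+1)\eta\bar K^2}{2\rho}\le b\bar K\sqrt k .
\]
Drop the nonnegative term $j=0$, divide by $k$, and use convexity.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{ass:lip}, \ref{ass:convex}, \ref{ass:space} and~\ref{ass:weak} hold. For all $k,N,n\ge1$ and $h>0$, the output of \eqref{eq:md} satisfies
\[
0\le\E\big[J(F^*_{N,n,k})-J(F^*)\big]\le\frac{c_1}{\sqrt k}+\frac{c_2}{\sqrt N}+c_3h^\beta+c_4\,g(n),
\]
where
\[
c_1=\frac{(\eta_0^{-1}+2\eta_0)R}{\sqrt{2\rho}}\,\E[K_{Z_h}],\qquad c_2=12L_\Gamma\,I(\cF_n)\sqrt{\E[K_{Z_h}^2]},\qquad c_3=2\ell_1,\qquad c_4=\E[K_{Z_h}].
\]
One always has $I(\cF_n)\le2D\sqrt n$. If Assumption~\ref{ass:cover} holds, then for every $n$,
\begin{equation}\label{eq:uniform}
I(\cF_n)\le\frac{4\alpha\sqrt A}{2\alpha-1}\Big(\frac D4\Big)^{1-\frac1{2\alpha}} .
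\end{equation}
\end{theorem}

\begin{proof}
A minimizer $F^*$ exists because $J$ is continuous on the compact set $\cF$. The lower bound holds because $\hat F:=F^*_{N,n,k}$ lies in $\cF$.

Take $P=\pi^x_h$, so that $J_{N,h}(F)=P_Nf_F$, and put $V:=\sup_{F\in\cF_n}\nu f_F$. Choose $G\in\cF_n$ with $\|G-F^*\|\le g(n)$. Use, in turn, Assumption~\ref{ass:weak}, the definition of $V$, Lemma~\ref{lem:md}, and the subgradient inequality at $G$:
\begin{align*}
J(\hat F)-\ell_1h^\beta\le Pf_{\hat F}&\le J_{N,h}(\hat F)+V\\
&\le J_{N,h}(G)+b\bar K/\sqrt k+V\\
&\le J_{N,h}(F^*)+\bar Kg(n)+b\bar K/\sqrt k+V .
\end{align*}
Now take expectations. We have $\E\bar K=\E[K_{Z_h}]$, Assumption~\ref{ass:weak} gives $\E J_{N,h}(F^*)\le J(F^*)+\ell_1h^\beta$, and Proposition~\ref{prop:sup} with $L=L_\Gamma K$ gives $\E V\le c_2/\sqrt N$. This proves the rate.

It remains to bound $I(\cF_n)$. The balls of radius $\epsilon/2$ around a maximal $\epsilon$-separated subset of $\cF_n$ are disjoint and lie in a ball of radius $D+\epsilon/2$. Comparing volumes in the affine hull gives $H_{\cF_n}(\epsilon)\le n\log(1+2D/\epsilon)\le2nD/\epsilon$. Alternatively, cover $\cF$ by balls of radius $\epsilon/2$ and pick a point of $\cF_n$ in each ball that meets it. Under Assumption~\ref{ass:cover} this gives $H_{\cF_n}(\epsilon)\le A(\epsilon/2)^{-1/\alpha}$. Integrating the square roots of these two estimates over $(0,D/2)$ gives the two claims.
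\end{proof}

\noindent\emph{Remark 3.}
The moments of $K$ are taken under the law that is sampled; \citet{ZHP} write $K_Z$ for this variable. If $\tilde J$ is $\kappa$-Lipschitz, as in their Assumption~2, then $K$ can be taken constant and the constants do not depend on $h$. Their variance term $\sigma_0(h)$ is absent here, and the cost need not have a finite variance.

\section{Sharpness of the Corrections}\label{sec:sharp}

Theorem~3 of \citet{ZHP} lists no covering hypothesis. Its constant $c_1$ does not depend on $\eta_0$, its $c_3$ equals $\ell_1$, and its $c_2$ equals $c_2'/\sqrt N$, where
\[
c_2'=3\Big(D\sqrt{\E[K_ZL_\Gamma^2]}+\sigma_0(h)\Big)
\]
and $\sigma_0(h)$ is the standard deviation of the cost at a reference drift. The extra factor $1/\sqrt N$ is presumably a misprint, so we refute the weaker claim with $c_2=c_2'$.

\begin{proposition}\label{prop:sharp}
Among problems satisfying Assumptions~\ref{ass:lip}, \ref{ass:convex}, \ref{ass:space} and~\ref{ass:weak} with $K=L_\Gamma=\rho=1$, the following hold.
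\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For each $0<\alpha<1/2$ there is a problem with $H_\cF(\epsilon)\le\epsilon^{-1/\alpha}$ for which \eqref{eq:rate} fails with every constant $c_2$, even if $c_1$ may depend on $n$.
\item For each $\alpha>1$ and $N\ge1$ there is a problem with $H_\cF(\epsilon)\le\epsilon^{-1/\alpha}$ for which \eqref{eq:rate}, at $n=2N$, requires $c_2\ge D\sqrt{n/8}$. For this problem $c_2'=3D$, which is too small when $N>36$.
\item There is a problem for which $c_1$ cannot be bounded independently of $\eta_0$.
\item There is a problem for which \eqref{eq:rate} requires $c_3\ge2\ell_1>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use Example~\ref{ex:tents}. Let $\cF_n$ consist of the drifts with $x_j=0$ for $j>n$, so that $g(n)=a_{n+1}$. On its affine hull take $\psi=\frac12\sum_{j\le n}x_j^2$, which is $1$-strongly convex for the supremum norm and gives $F_0=0$. Except in (d), let $Z_h=Z$ and $\ell_1=0$.

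The functional $G\mapsto-G(t_\iota)$ has norm one and is a subgradient of $F\mapsto\|Z+F\|$ throughout $\cF$. Let $S$ be its sample average, and let $\hat p_j$ be the sample frequency of the index $j$. The update \eqref{eq:md} becomes $x_j\leftarrow\min\{a_j,x_j+\eta\hat p_j\}$ for $j\le n$, so unsampled coordinates remain zero. Since $J(F)-J(F^*)=\sum_jp_j(a_j-x_j)$, for all $k$ and $n$ we have
\begin{equation}\label{eq:lower}
\E\big[J(F^*_{N,n,k})-J(F^*)\big]\ge\sum_jp_ja_j(1-p_j)^N\ge\frac12\sum_{j:\,p_j\le1/(2N)}p_ja_j .
\end{equation}
Also, if $a_j>\epsilon$, then $[0,a_j]$ has an $\epsilon$-net of size $\lceil a_j/(2\epsilon)\rceil\le a_j/\epsilon$. Therefore
\begin{equation}\label{eq:box}
H_\cF(\epsilon)\le\sum_{j:\,a_j>\epsilon}\log(a_j/\epsilon).
\end{equation}

(a) Take $a_j=j^{-\alpha}$ and $p_j$ proportional to $j^{-1-\gamma}$, where $0<\gamma<1/2-\alpha$. With $m=\epsilon^{-1/\alpha}$, \eqref{eq:box} gives $H_\cF(\epsilon)\le\alpha\int_0^m\log(m/t)\,dt=\alpha m\le\epsilon^{-1/\alpha}$. Since $p_j\le1/j$, the terms $j\ge2N$ in \eqref{eq:lower} contribute at least $cN^{-\alpha-\gamma}$ for some $c>0$. Letting $k\to\infty$ and then $n\to\infty$ in \eqref{eq:rate} would give $cN^{-\alpha-\gamma}\le c_2N^{-1/2}$ for every $N$, which is impossible.

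(b) Let $n=2N$ and $a=(n\alpha)^{-\alpha}$. Take $a_j=a$ and $p_j=1/n$ for $j\le n$, and $a_j=p_j=0$ otherwise. By \eqref{eq:box} and $\log y\le\alpha y^{1/\alpha}$, we have $H_\cF(\epsilon)\le n\alpha(a/\epsilon)^{1/\alpha}=\epsilon^{-1/\alpha}$. Here $D=a$ and $g(n)=0$, and \eqref{eq:lower} is at least $a/2$. Letting $k\to\infty$ forces $c_2\ge a\sqrt N/2=D\sqrt{n/8}$. The cost at the reference drift $0$ is constant, so $\sigma_0(h)=0$ and $c_2'=3D$.

(c) Take $n=1$ and $a_1=p_1=1$, with $a_j=0$ for $j>1$. Then $R^2=1/2$ and $\eta=\eta_0/\sqrt k$, so the gap is at least $1-\eta_0\sqrt k$. Choose $\eta_0=1/(2\sqrt k)$ and let $N\to\infty$. Then \eqref{eq:rate} forces $c_1\ge\sqrt k/2=1/(4\eta_0)$.

(d) In the problem of (c), set $Z_h=\frac52e_2$ for $h=1$ and $Z_h=Z$ otherwise. At $h=1$ the sampled cost equals $5/2$ on all of $\cF$, while $J$ ranges over $[2,3]$. Thus Assumption~\ref{ass:weak} holds with $\ell_1=1/2$. The subgradient $G\mapsto G(t_2)$ vanishes on $\cF$, so the iterates stay at $0$ and the gap is $1=2\ell_1h^\beta$. Let $k,N\to\infty$.
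\end{proof}

\section{Conclusions and Future Directions}\label{sec:conc}

The four-term rate for drift optimization follows from the mirror descent bound and a one-sided uniform estimate. Once the increments are shifted to be nonnegative, that estimate needs only a quadratic bound on $e^{-x}$ and a telescoping sum. Under Assumption~\ref{ass:cover}, all four exponents are those stated by \citet{ZHP}.

We have not treated the endpoint $\alpha=1/2$. Nor do we make any claim about the $O(1/k)$ optimization term in their Corollary~1, whose proof invokes a Lipschitz gradient that is not among the hypotheses here.

\end{document}
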